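# Sign Rank and the Polynomial Convergence Rate of a Gibbs Sampler for Mixed-Type Multivariate Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Bai and Huang fit a mixed-type multivariate regression model with a Pólya-gamma Gibbs sampler, and they expect it to be geometrically ergodic under suitable conditions. We show that, with their three parameter beta normal and inverse-Wishart priors and fixed dispersion parameters, it is geometrically ergodic for no data set with a nonzero design. When a binary response is present, the total variation distance after $t$ iterations is at least $t^{-\alpha}$, up to logarithmic factors. The exponent $\alpha$ is given explicitly by the sign ranks of submatrices of the response matrix, adjusted for separation by covariates. We prove a matching upper bound when the observations satisfy a redundancy condition. This condition holds for sufficiently replicated data, and with high probability for overlapping random designs with $\log p=o(n)$. Under it, $\alpha$ is also the posterior tail index of the natural parameters. For $q\ge4$ overlapping one-hot classes and the default prior, $\alpha=\min(q,9)$. Computing the convergence exponent is NP-hard. For Gaussian responses we find the exponent with no condition beyond a nonzero design.

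**Keywords:** Gibbs sampler, inverse-Wishart prior, mixed responses, polynomial ergodicity, shrinkage prior, sign rank.

## 1. Introduction

### 1.1 Motivation

The Mt-MBSP model of Wang, Bai and Huang [1] links $q$ continuous, binary and count responses through a Gaussian random effect with an inverse-Wishart covariance matrix. Each row of the coefficient matrix has a heavy-tailed shrinkage prior. Both the one-step and the two-step procedure of [1] select variables from posterior quantiles computed by Gibbs sampling.

Section 2.3 of [1] anticipates that the sampler is geometrically ergodic under suitable conditions and leaves the analysis open. The expectation is natural, because each ingredient is geometrically ergodic in simpler models. We determine what convergence guarantee is possible for their combination.

The answer involves a feature with no univariate counterpart. A large draw from an inverse-Wishart distribution is typically close to a matrix of low rank. Binary responses cannot rule out such a draw if their signs are those of a low-rank matrix. The posterior then keeps a heavy tail, which the sampler reaches slowly. The relevant quantity is the *sign rank*, the least rank of a real matrix with prescribed signs, which is familiar from communication complexity [2].

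### 1.2 Related works

The Pólya-gamma sampler [3] for logistic regression is uniformly ergodic under a Gaussian prior [4]. It is geometrically ergodic under a flat prior whenever the posterior is proper [5]. Mixing time bounds and a stronger form of uniform ergodicity under Gaussian priors appear in [6, 7]. Nishimura and Suchard [8] treat shrinkage priors with regularized tails.

For logistic mixed models, Wang and Roy [9] prove uniform ergodicity after truncating the variance components. Rao and Roy [10] remove the truncation, but they require the combined fixed and random effect design to have full column rank and to admit no separation. Neither result covers Mt-MBSP, whose priors are untruncated and which has a random effect for every response entry.

Slow mixing under separation and heavy-tailed priors was observed in [11] and is explained heuristically in [12]. Papaspiliopoulos and Roberts [13] showed that heavy tails can destroy geometric ergodicity in hierarchical models. The closest result on posterior tails is [14]. It finds the tail indices in binary regression with independent heavy-tailed priors from coordinate sections of the separation cone. The covariate terms of our exponent have the same origin. To our knowledge, the sign-rank term is new, and no convergence rate was known for the Mt-MBSP sampler.

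Our proofs borrow several general ideas. The lower bound compares the tail of the target with the speed of the chain, as in [15], using the forward-backward martingale decomposition of [16]. The upper bound uses a weak Poincaré inequality [17]. We obtain it by conditioning on the latent scales, a device also used for heavy-tailed targets in [18].

### 1.3 Our contributions

Let $a$ be the tail parameter of the shrinkage prior and $d_1$ the inverse-Wishart degrees of freedom. All convergence rates below hold up to logarithmic factors.

1. For every data set with a nonzero design, the sampler converges polynomially and not geometrically. Its rate is no faster than $t^{-\alpha}$, with $\alpha$ defined in (2.3). One binary response forces $\alpha\le d_1$, whatever the sample size (Theorem 1).
2. Under the redundancy condition (A1), the rate is $t^{-\alpha}$, and $\alpha$ is the posterior tail index of the natural parameters (Theorem 2).
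3. If every response entry is Gaussian or a positive count, the rate is $t^{-(n+d_1+2a)/2}$ for every nonzero design (Theorem 3).
4. We evaluate $\alpha$ for overlapping high-dimensional designs and for one-hot responses. We also construct data whose exponent is the squared sign rank of any given sign matrix (Corollaries 1–3).

Section 2 defines the sampler and the exponent. Section 3 states the theorems, Section 4 gives examples, and Section 5 concludes. All proofs are in Appendix A. They do not use the asymptotic theorems of [1].

### 1.4 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and for cardinality. Positive constants $c,C$ may depend on the data, the hyperparameters and the initial state, but not on $t$. Bounds are asserted for all large $t$, and $\ell=\log t$. We write $A\lessapprox B$ if $A\le C\ell^CB$, and $A\approx B$ if both $A\lessapprox B$ and $B\lessapprox A$. A quantity is *negligible* if it is at most $Ce^{-c\ell^2}$.

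## 2. The Mt-MBSP sampler

### 2.1 Model and prior specification

Let $X\ne0$ be an $n\times p$ design with rows $x_i$. The natural parameters form the $n\times q$ matrix $\Theta=XB+U$. We write $b_j$ for the rows of $B$, $\beta_k$ for its columns, and $u_i$ for the rows of $U$. The likelihood is $L(\Theta)=\prod_{i,k}L_{ik}(\theta_{ik})$, where

$$
L_{ik}(\theta)=e^{-(y_{ik}-\theta)^2/2}\qquad\text{or}\qquad L_{ik}(\theta)=\frac{e^{f^{(1)}_{ik}\theta}}{(1+e^\theta)^{f^{(2)}_{ik}}}.
$$

Here $0\le f^{(1)}_{ik}\le f^{(2)}_{ik}$ and $f^{(2)}_{ik}>0$ are known. A Bernoulli response has $(f^{(1)},f^{(2)})=(y,1)$. A negative binomial response with fixed dispersion $r_0$ has $(f^{(1)},f^{(2)})=(r_0,y+r_0)$.

The prior is

$$
\begin{gathered}
b_j\mid\nu_j\sim\mathcal N_q(0,\nu_jI),\qquad \nu_j\mid\eta_j\sim\mathcal G(a_0,\eta_j),\qquad \eta_j\sim\mathcal G(a,\tau),\\
u_i\mid\Sigma\sim\mathcal N_q(0,\Sigma),\qquad p(\Sigma)\propto(\det\Sigma)^{-(d_1+q+1)/2}e^{-d_2\operatorname{tr}(\Sigma^{-1})/2},
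\end{gathered}\tag{2.1}
$$

with $a_0,a,\tau,d_2>0$ and $d_1>q-1$. The simulations in [1] use $a_0=a=1/2$ and $d_1=q$. We call this the *default prior*.

### 2.2 Posterior sampling

Let $W=(\omega_{ik})$, where $\omega_{ik}=1$ for Gaussian entries and $\omega_{ik}\mid\Theta\sim\mathcal{PG}(f^{(2)}_{ik},\theta_{ik})$ for discrete ones. Let $\pi$ be the joint posterior. One iteration draws

$$B,\quad U,\quad W,\quad \nu,\quad \eta,\quad \Sigma$$

in this order, each from its full conditional. This is the algorithm in Appendix A of [1], with one correction. The update of $\eta_j$ is printed there with shape $a$, whereas its full conditional under (2.1) is $\mathcal G(a+a_0,\tau+\nu_j)$. We use the latter.

Let $P$ be the transition kernel. Fix any initial state with $\omega_{ik},\nu_j,\eta_j>0$ and $\Sigma\succ0$. Write $\mathrm{TV}(t)$ for the total variation distance between $\pi$ and the law of the chain after $t$ iterations.

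### 2.3 The sign-rank exponent

Set $s_{ik}=1$ if $L_{ik}$ is increasing, $s_{ik}=-1$ if it is decreasing, and $s_{ik}=0$ otherwise. An entry is *one-sided* if $s_{ik}\ne0$ and *two-sided* otherwise. Bernoulli entries have $s_{ik}=2y_{ik}-1$. Gaussian entries and positive negative binomial counts are two-sided. We call $s_i=(s_{i1},\dots,s_{iq})$ the *pattern* of observation $i$. A column is one-sided if all its entries are.

For a set $T$ of covariates, let $\mathbb R^T\subset\mathbb R^p$ be the vectors supported on $T$. Define

$$
K_k(T)=\{\beta\in\mathbb R^T:\ s_{ik}x_i^\top\beta\ge0\text{ if }s_{ik}\ne0,\ \ x_i^\top\beta=0\text{ if }s_{ik}=0\},
$$

and let $c_k(T)=|T|-\dim K_k(T)$.

For a set $J$ of one-sided columns, let $r(J,T)$ be the least rank of a matrix $(u_{ik})_{i\le n,\,k\in J}$ such that, for some vectors $\beta_k\in\mathbb R^T$,

$$
s_{ik}(x_i^\top\beta_k+u_{ik})>0\qquad(i\le n,\ k\in J).\tag{2.2}
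$$

Thus $r(\varnothing,T)=0$, and $r(J):=r(J,\varnothing)$ is the sign rank of the columns in $J$.

Call $(J,T)$ *admissible* if $J\neq\varnothing$ or if $XK_k(T)\ne\{0\}$ for some $k$. Our exponent is

$$
\alpha=\min_{(J,T)\text{ admissible}}\Big\{2a|T|+\sum_{k\notin J}c_k(T)+r(J,T)\big(d_1-|J|+r(J,T)\big)\Big\}.\tag{2.3}
$$

We set $\alpha=\infty$ if no pair is admissible. Always $\alpha>0$. If column $k$ is one-sided, then the pair $(\{k\},\varnothing)$ gives $\alpha\le d_1$.

## 3. Convergence theory

### 3.1 Failure of geometric ergodicity

**Theorem 1 (bounds for every data set).** *In the setting of Section 2, from every initial state,*

$$
t^{-\min(\alpha,\ n+d_1+2a)}\ \lessapprox\ \mathrm{TV}(t)\ \lessapprox\ t^{-\min(2a,\ d_1-q+1)/2}.
$$

*In particular, the sampler is not geometrically ergodic. If $\alpha<\infty$, then also $\pi(|\Theta|>t)\ge ct^{-\alpha}$.*

The two terms in the lower bound come from different parts of the posterior. In the first, $\Theta$ is large and has the observed signs. In the second, $XB$ and $U$ are both large and nearly cancel.

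### 3.2 Exact exponents

Suppose that $\alpha<\infty$, and put $N=\lceil(q+1)\alpha\rceil$ and $m_0=\lfloor\alpha/a\rfloor$. We use the following redundancy condition.

**(A1)** Let $|T|\le m_0$, and let $I$ be a set of fewer than $N$ observations. For each $i\in I$ there are weights $\gamma_l\ge0$, not all zero and supported on $\{l\notin I:s_l=s_i\}$, such that $x_{i,T}=\sum_l\gamma_lx_{l,T}$.

Condition (A1) implies that each observed pattern occurs at least $N$ times. It holds if every pair $(x_i,s_i)$ occurs at least $N$ times. It involves only small sets of covariates, so it can also hold for continuous designs with $p\gg n$; see Section 4.1.

**Theorem 2 (the sign-rank exponent is exact).** *Suppose that $\alpha<\infty$ and (A1) holds. Then, from every initial state,*

$$
\mathrm{TV}(t)\approx t^{-\alpha},\qquad\text{and}\qquad \pi(|\Theta|>t)\approx t^{-\alpha}.
$$

*For $m>0$, the posterior moment $E_\pi|\Theta|^m$ is finite if and only if $m<\alpha$.*

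Some condition is needed here. Remark 1 in Appendix A.2 gives three observations for which $\alpha=3$ but $t^{-2}\lessapprox\mathrm{TV}(t)$.

When no entry is one-sided, only the cancellation between $XB$ and $U$ remains.

**Theorem 3 (two-sided responses).** *Suppose that every entry is two-sided, as when all responses are Gaussian. Then, for every $X\ne0$ and every initial state,*

$$\mathrm{TV}(t)\approx t^{-(n+d_1+2a)/2}.$$

Geometric ergodicity therefore fails even when no Pólya-gamma variable is drawn.

## 4. Examples

### 4.1 Overlapping designs with large $p$

The covariates drop out of (2.3) when the pattern classes overlap in the following sense.

**(A2)** Some column is one-sided. For each observed pattern, and each nonzero $\beta\in\mathbb R^p$ with at most $\lceil d_1/a\rceil$ nonzero entries, at least $\lceil(q+1)d_1\rceil$ observations have that pattern and satisfy $x_i^\top\beta>0$.

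**Corollary 1.** *Condition (A2) implies (A1) and*

$$
\alpha=\min_{J\ne\varnothing}r(J)\big(d_1-|J|+r(J)\big),\tag{4.1}
$$

*where $J$ ranges over sets of one-sided columns.*

*Now fix $q,a,d_1$ and a set $\mathcal S$ of patterns on which some coordinate never vanishes. Let the observations be i.i.d. with $s_i\in\mathcal S$. Suppose that $\Pr(s_i=s,\ x_i^\top\beta>0)\ge c_0$ for all $s\in\mathcal S$ and all $\beta$ as in (A2), where $c_0>0$ does not depend on $n$. If $\log p=o(n)$, then (A2) holds with probability tending to one.*

For example, generate data from the model with at least one Bernoulli response and a fixed true covariance matrix. Take centered nondegenerate Gaussian covariates, and true coefficients $B_0$ with $E|B_0^\top x_i|^2$ bounded. The event $\{x_i^\top\beta>0,\ |B_0^\top x_i|\le C\}$ has probability at least $1/4$. On it, every possible pattern has conditional probability bounded below, so Corollary 1 applies. All Bernoulli patterns then occur. A proper subspace misses some open orthant, so $r(J)=|J|$. With probability tending to one, the exponent is therefore $d_1$.

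### 4.2 One-hot responses

Section 5.3 of [1] codes eleven carcinoma types as eleven binary responses. Such a response matrix has small sign rank.

**Corollary 2.** *Let the responses be the Bernoulli indicators of $q\ge4$ nonempty classes that partition the observations. Then*

$$\alpha\le\min\{d_1,\ 3(d_1-q+3)\},$$

*with equality under (A2). For the default prior, the right side is $\min(q,9)$.*

With the default prior, the sampler for the carcinoma data thus satisfies $t^{-9}\lessapprox\mathrm{TV}(t)$, whichever nonzero set of gene columns is used. We claim only this lower bound for those data.

### 4.3 Arbitrary sign ranks

**Corollary 3.** *Given a $\pm1$ matrix of sign rank $r$, one can construct in polynomial time a data set with binary responses and one covariate for which the default prior gives $\mathrm{TV}(t)\approx t^{-r^2}$. Hence, with $q$ part of the input, it is NP-hard to distinguish a convergence exponent of at most $9$ from one of at least $16$.*

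## 5. Discussion

No choice of hyperparameters in (2.1) makes the Mt-MBSP sampler geometrically ergodic. With a binary response, its polynomial exponent cannot exceed $d_1$, and low sign rank can make it much smaller.

Our results concern $t\to\infty$ for fixed data. The constants depend on the data, so the theorems do not show that any particular run length is inadequate. Two problems remain open. One is to find the correct power of $\log t$. The other is to find the exponent for data covered by neither Theorem 2 nor Theorem 3. For such data, a few observations can remain at zero while the others move away, as in Remark 1.

## Appendix A. Proofs

### A.1 Preliminary lemmas and propositions

Write $\zeta=(\nu,\Sigma)$, and let $\pi_\zeta$ be the posterior law of $(B,U)$ given $\zeta$. Given $\zeta$, let $w$ be the vector obtained by whitening $(B,U)$ under the prior, so that

$$|w|^2=\sum_j|b_j|^2/\nu_j+\sum_iu_i^\top\Sigma^{-1}u_i.$$

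We use four standard facts.

**(F1) Likelihood.** Each $L_{ik}$ is at most one and log-concave, and $\log L$ has bounded Hessian. The posterior of $(B,U,\nu,\eta,\Sigma)$ is therefore at most $C$ times the prior. If $L(\Theta)\ge e^{-y}$ with $y\ge1$, then $s_{ik}\theta_{ik}\ge-Cy$ for one-sided entries and $|\theta_{ik}|\le Cy$ for two-sided entries.

**(F2) Marginal priors.** We have

$$
p(\nu_j)\propto\nu_j^{a_0-1}(\tau+\nu_j)^{-a-a_0},\quad p(b_j)\ge c(1+|b_j|)^{-2a-q},\quad p(U)\propto\det(d_2I+U^\top U)^{-(n+d_1)/2}.
$$

We may write $\Sigma=O\operatorname{diag}(\lambda)O^\top$, where $O$ is Haar distributed and independent of $\lambda$. The density of $\lambda$ is proportional to

$$
\Delta(\lambda)\prod_j\lambda_j^{-a_j-1}e^{-d_2/(2\lambda_j)},
$$

where $a_j=(d_1-q+2j-1)/2$ for $j=1,\dots,q$ and $\Delta(\lambda)=1\{\lambda_1>\dots>\lambda_q\}\prod_{i<j}(1-\lambda_j/\lambda_i)$.

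**(F3) Pólya-gamma variables.** By [3], $\omega\sim\mathcal{PG}(b,\theta)$ has score $-\theta(\omega-E\omega)$ in $\theta$, and

$$Ee^{-s\omega}=\cosh^b(\theta/2)\big/\cosh^b\sqrt{\theta^2/4+s/2}.$$

Differentiation gives $E\omega+\theta^2\operatorname{Var}\omega\le C/(1+|\theta|)$. Chernoff's bound with $s=b^2y^2/8$ gives

$$\Pr(1/\omega>y)\le2^b\exp(b|\theta|/2-b^2y/8).\tag{A.1}$$

**(F4) Log-concavity.** Under $\pi_\zeta$, the density of $w$ is proportional to $Le^{-|w|^2/2}$. It is strongly log-concave, and its mode has squared norm at most $-2\log L(0)$. Hence $\pi_\zeta(|w|>y)\le Ce^{-cy^2}$, uniformly in $\zeta$.

An isotropic log-concave density is bounded and has exponential tails, with constants depending only on the dimension [19]. The density of a real log-concave variable $Y$ is at most $1/\mathrm{sd}(Y)$ [19]. Use this bound if $\mathrm{sd}(Y)\ge\sqrt\delta\|Y\|_2$, and Chebyshev's inequality otherwise, to get

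$$\Pr(|Y|\le\delta\|Y\|_2)\le4\sqrt\delta.\tag{A.2}$$

**Lemma 1.** *After one iteration, the law of the chain has a bounded density with respect to $\pi$.*

*Proof.* Let $\Omega$ be the diagonal matrix of the initial $\omega_{ik}$. Let $\Lambda$ and $\Gamma$ be the prior covariances of $B$ and $U$ at the initial $\zeta$, and let $\eta^0$ be the initial $\eta$. Regard matrices as vectors. The new $(B,U)$ has a Gaussian density $g$, and the quadratic part of $-2\log g$ is

$$
B^\top\Lambda^{-1}B+U^\top\Gamma^{-1}U+\Theta^\top\Omega\Theta+(XB)^\top\{\Omega-(\Omega^{-1}+\Gamma)^{-1}\}(XB).
$$

The last term is nonnegative. The third term dominates the quadratic part contributed by the Gaussian likelihood factors, and the discrete factors decay at most exponentially. Therefore $g/L\le Ce^{-c(|B|^2+|U|^2)}$.

The factors for $W,\eta,\Sigma$ cancel in the density ratio, which equals

$$
\frac{C\,g(B,U)}{L(\Theta)p(U)}\prod_j\frac{p(\nu_j\mid\eta_j^0)}{p(\nu_j)\,p(b_j\mid\eta_j^0)}.
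$$

The ratio $p(\nu_j\mid\eta^0_j)/p(\nu_j)$ is bounded. Integrating over $\nu_j\in[1+|b_j|,2+|b_j|]$ gives $p(b_j\mid\eta_j^0)\ge ce^{-C|b_j|}$. Finally, $1/p(U)$ grows polynomially. The Gaussian decay of $g/L$ absorbs these factors. ∎

**Lemma 2.** *Let $V=(1+|\Theta|^2+|U|^2)^{1/2}$. Let $\kappa=1/2$, or let $\kappa=1$ if every entry is two-sided. Then*

$$\mathrm{TV}(t+1)\ge\pi\big(V^\kappa>C\ell^4\sqrt t\big)-Ce^{-\ell^2}.$$

*Proof.* Put $f=\min(V^\kappa,t)$. Let $Z_0,\dots,Z_{6t}$ be the stationary chain, recorded after every block update.

Only updates of $B$ and $U$ change $f$. In either update, given the other blocks, the old and new values are independent Gaussian vectors with the same law. The conditional variance of $\theta_{ik}$ is at most $1/\omega_{ik}$. Marking the new value with a prime, we have

$$
|f'-f|\le2\sum_{i,k}\big(\omega_{ik}^{1/2}|\theta_{ik}'-\theta_{ik}|\big)\big(\omega_{ik}V^{2-2\kappa}\big)^{-1/2}.
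$$

The first factor in each summand is sub-Gaussian. By (A.1), so is the second. For $\kappa=1$ this uses that a two-sided $\theta_{ik}$ has exponential posterior tails, by (F1). Thus $\|f'-f\|_m\le Cm$ for $m\ge2$.

Let $Q_j$ be the kernel of the update from $Z_j$ to $Z_{j+1}$. Since $Q_jf(Z_j)=Q_jf(Z_{j+1})$,

$$
f(Z_{j+1})-f(Z_j)=\{f(Z_{j+1})-Q_jf(Z_j)\}-\{f(Z_j)-Q_jf(Z_{j+1})\}.
$$

The first bracket is a martingale difference. Each $Q_j$ is reversible, so the second is a martingale difference in reversed time. By Jensen's inequality, both have $L^m$ norm at most $Cm$. Burkholder's inequality gives $\|f(Z_{6t})-f(Z_0)\|_m\le Cm^2\sqrt t$. With $m=\ell^2$, it follows that

$$\Pr\big(|f(Z_{6t})-f(Z_0)|>C\ell^4\sqrt t\big)\le e^{-\ell^2}.$$

By Lemma 1, this bound holds up to a constant factor for our chain between iterations $1$ and $t+1$. At iteration $1$, the variable $V$ has Gaussian tails. At iteration $t+1$, the event $V^\kappa>C\ell^4\sqrt t$ therefore has probability at most $Ce^{-\ell^2}$. ∎

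The next lemma shows that the scale parameters create no bottleneck of their own. Gradients in $\zeta$ refer to the metric $\sum_j(d\nu_j/\nu_j)^2+|\Sigma^{-1/2}\,d\Sigma\,\Sigma^{-1/2}|^2$.

**Lemma 3.** *Every bounded locally Lipschitz function $G(\zeta)$ satisfies $\operatorname{Var}_\pi G\le CE_\pi|\nabla G|^2$.*

*Proof.* By Cheeger's inequality, it suffices to show that $\inf_bE_\pi|G-b|\le CE_\pi|\nabla G|$.

Use the coordinates $\xi=(\nu,\lambda)$ and $O$. By (F2), their posterior density is proportional to $\psi(\xi,O)\prod_lp_l(\xi_l)$. Here each $p_l$ is a scaled beta prime or an inverse gamma density, and

$$\psi=\Delta(\lambda)M(\zeta)\le1,\qquad M(\zeta)=E_{\rm prior}\{L(\Theta)\mid\zeta\}.$$

Independently draw each $\nu_j'$ uniformly from $[1,2]$ and each $\lambda_j'$ uniformly from $[2(q-j)+1,\,2(q-j)+2]$. Keep $O$ fixed and follow the path $\xi^s=(1-s)\xi+s\xi'$, for $0\le s\le1$.

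*Step 1: $\psi(\xi^s,O)\ge c\,\psi(\xi,O)$.* Under the scales $\xi^s$, the prior law of $\Theta$ is that of $\sqrt{1-s}\,\Theta+\sqrt s\,\Theta'$. The matrix $\Theta'$ is independent, centered, and has bounded covariance. Jensen's inequality and the Hessian bound give the first inequality below, and log-concavity gives the second:

$$
E_{\Theta'}L(\sqrt{1-s}\,\Theta+\sqrt s\,\Theta')\ge cL(\sqrt{1-s}\,\Theta)\ge cL(0)L(\Theta).
$$

This handles $M$. For $i<j$ we have $\lambda_j^s/\lambda_i^s\le\max(\lambda_j/\lambda_i,\lambda_j'/\lambda_i')$ and $\lambda'_j/\lambda'_i\le1-c$, which handles $\Delta$.

*Step 2: one coordinate.* Let $x\sim p_l$, let $x'$ be uniform on $[A,A+1]$ with $A\ge1$, and put $y=(1-s)x+sx'$. The density of $y$ is

$$g_s(y)=s^{-1}\Pr\{(1-s)x\in[y-s(A+1),\,y-sA]\}.$$

Put $\hat g_s(y)=g_s(y)E(|x'-x|/y\mid y)$. We claim that

$$g_s\le Cp_l,\qquad\int_0^1\hat g_s\,ds\le Cp_l.\tag{A.3}$$

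The density $p_l$ is positive and continuous, and it has order $y^{-\gamma-1}$ on $[1,\infty)$ for some $\gamma>0$. For $y\le1$, both $\sup_{[y/2,y]}p_l$ and $y^{-1}\int_0^yp_l$ are at most $Cp_l(y)$.

Let $s\le1/2$. Given $y$, the variable $x$ lies in an interval of length at most $2s$. It satisfies $x\le2y$, and $x\le y$ if $y\le1$.

- If $y\ge2s(A+1)$, then also $x\ge y/2$, so $g_s(y)\le Cp_l(y)$.
- Otherwise $y\le A+1$ and $1/s\le C/y$. Then $g_s(y)\le Cy^{-1}\int_0^yp_l$ for $y\le1$, and $g_s(y)\le C$ for $y>1$. Again $g_s(y)\le Cp_l(y)$.

Also $|x'-x|/y\le2+C/y$, and $g_s(y)=0$ for $s>y$. Hence $\int_0^{1/2}\hat g_s\,ds\le Cp_l$.

Now let $s\ge1/2$, so that $y\ge1/2$.

- If $y\ge2(A+1)$, the tail of $p_l$ gives $g_s\le C(1-s)^\gamma p_l$ and $\hat g_s\le C(1-s)^{\gamma-1}p_l$.
- Otherwise $p_l(y)\ge c$ and $g_s\le2$. Moreover $\hat g_s\le C+CE\min\{x,C/(1-s)\}\le C(1-s)^{\min(\gamma,1)/2-1}$.

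These bounds are integrable in $s$, which proves (A.3).

*Step 3: conclusion.* The speed of the path is at most $\sum_l|\xi_l'-\xi_l|/\xi_l^s$. Use Step 1 to replace $\psi(\xi,O)$ by $\psi(\xi^s,O)$, and then apply (A.3) in each coordinate. This gives

$$E|G(\xi,O)-G(\xi',O)|\le CE_\pi|\nabla G|.$$

The endpoint lies in the compact convex set $[1,2]^p\times\{I\preceq\Sigma\preceq2qI\}$. It has a bounded Lebesgue density there, because $\psi\le1$ and the $\lambda_j'$ are separated. The posterior density of $\zeta$ is bounded below on this set. The Euclidean $L^1$ Poincaré inequality on the set completes the proof. ∎

Given $\zeta$, the time scale of the remaining updates is measured by

$$
H(\zeta)=\sum_{s_{ik}\ne0}\frac{\sigma_{ik}^2+E_{\pi_\zeta}u_{ik}^2}{\sigma_{ik}}+\sum_{s_{ik}=0}\big(\sigma_{ik}^2+E_{\pi_\zeta}u_{ik}^2\big),\qquad\sigma_{ik}=1+(E_{\pi_\zeta}\theta_{ik}^2)^{1/2}.
$$

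**Proposition 1.** *If $\pi(H>t)\lessapprox t^{-\gamma}$ for some $\gamma>0$, then $\mathrm{TV}(t)\lessapprox t^{-\gamma}$.*

*Proof.* The six block updates are orthogonal projections $P_B,\dots,P_\Sigma$ on $L^2(\pi)$. Let $\mathcal D(f)=\sum_Q\|f-Qf\|^2$, summed over these six projections. By the triangle inequality, any fixed product $Q$ of them satisfies $\|f-Qf\|^2\le C\mathcal D(f)$. Let $|f|\le1$.

*Step 1: smoothing at fixed $(\zeta,\eta)$.* Put $h=P_Uf$ and $G=P_WP_Bh$. Then $G(B,U)=Eh(B',W')$, where $W'$ is drawn given $\Theta$ and $B'$ is drawn given $(U,W')$. Let $F(B,U)$ be the variance of $h(B',W')$ in this experiment. We have

$$
\|f-G\|^2\le C\mathcal D(f),\qquad E_\pi F=\|h-P_Bh\|^2+\|P_Bh-G\|^2\le C\mathcal D(f).
$$

Given $W'$, the Fisher information of the Gaussian variable $B'$ about $U$ is at most $\sum\omega_{ik}'\,du_{ik}^2$. The information in $W'$ is bounded by (F3). The Cramér–Rao inequality therefore gives

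$$
(dG)^2\le CF\Big\{\sum_{s_{ik}\ne0}\frac{d\theta_{ik}^2+du_{ik}^2}{1+|\theta_{ik}|}+\sum_{s_{ik}=0}(d\theta_{ik}^2+du_{ik}^2)\Big\}.
$$

Suppose that $H(\zeta)\le t$. Choose affine coordinates $z$ in which $\pi_\zeta$ is isotropic, with density $\phi$. In these coordinates the squared gradient of an affine function equals its variance. Hence

$$
|\nabla G|^2\le Ct\,FA,\qquad A=1+\sum_{s_{ik}\ne0}\frac{\sigma_{ik}}{1+|\theta_{ik}|}.
$$

*Step 2: integration along segments.* Let $\mathcal K=\{|z|\le\ell^2\}$. Its complement has negligible mass. By (A.2), for a small $c$ the set

$$\mathcal K'=\mathcal K\cap\{1+|\theta_{ik}|\ge c\sigma_{ik}\text{ for all }i,k\}$$

has mass at least $1/2$.

For $z\in\mathcal K$ and $z'\in\mathcal K'$, put $z_s=(1-s)z+sz'$. Each $\theta_{ik}(z_s)$ is affine in $s$, so the set $\{s:1+|\theta_{ik}(z_s)|\le y\}$ has length at most $Cy/\sigma_{ik}$. Since $\sigma_{ik}\le t$, we obtain $\int_0^1A(z_s)\,ds\le C\ell$. By the Cauchy–Schwarz inequality,

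$$\{G(z)-G(z')\}^2\lessapprox t\int_0^1F(z_s)\,ds.$$

Since $\phi$ is bounded and log-concave, $\phi(z)\phi(z')\le C\phi(z_s)$. Integrate over $\mathcal K\times\mathcal K'$. For $s\le1/2$ change variables from $z$ to $z_s$, and for $s>1/2$ from $z'$ to $z_s$. The Jacobians are bounded, and the remaining variable ranges over a set of volume $\lessapprox1$. Thus $\operatorname{Var}_{\pi_\zeta}G\lessapprox tE_{\pi_\zeta}F$, up to a negligible term. Averaging, and using $|f|\le1$ on $\{H>t\}$, we obtain

$$E_\pi\operatorname{Var}(f\mid\zeta,\eta)\lessapprox t\,\mathcal D(f)+t^{-\gamma}.\tag{A.4}$$

*Step 3: the scales.* Let $g=E(f\mid\zeta)$. Given $\zeta$, the block $\eta$ is independent of $(B,U,W)$, so $g=E(P_\eta f\mid\zeta,\eta)$. Hence $\|f-g\|^2$ also satisfies the bound (A.4).

Put $h_1=P_\nu P_\Sigma g$, which is a function of $(B,U,\eta)$, and put $G_1=E(h_1\mid\zeta)$. In a unit direction, the score of $(B,U,\eta)$ with respect to $\zeta$ is the centered version of a variable bounded by $|w|^2+\sum_j\nu_j\eta_j$. Its variance is bounded uniformly in $\zeta$, by (F4) and because $(\tau+\nu_j)\eta_j\sim\mathcal G(a+a_0,1)$. Lemma 3 and the Cramér–Rao inequality give

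$$\operatorname{Var}G_1\le CE\operatorname{Var}(h_1\mid\zeta)\le C\|g-h_1\|^2.$$

Also $\|g-G_1\|^2\le\|g-h_1\|^2\le C\mathcal D(g)\le C\mathcal D(f)+C\|f-g\|^2$. Combining these bounds,

$$\operatorname{Var}_\pi f\lessapprox t\,\mathcal D(f)+t^{-\gamma}.\tag{A.5}$$

*Step 4: iteration.* Let $f_0=f,f_1,\dots,f_6=Pf$ be the successive projections. Then $\|f\|^2-\|Pf\|^2=\sum_j\|f_j-f_{j-1}\|^2$. The distance from $f$ to the range of the $j$th projection is at most $\|f-f_j\|$. Hence $\mathcal D(f)\le36(\|f\|^2-\|Pf\|^2)$.

By (A.5), the numbers $v_m=\operatorname{Var}(P^mf)$ satisfy

$$v_m\le Ct\ell^C(v_m-v_{m+1})+C\ell^Ct^{-\gamma}.$$

It follows that $v_m\le C\ell^Ct^{-\gamma}+\exp\{-m/(Ct\ell^C)\}$. Taking $t=m/(\log m)^{C+2}$ and renaming $m$ as $t$, we get $\operatorname{Var}(P^tf)\lessapprox t^{-\gamma}$. The same bound holds for the adjoint $P^*$, which applies the projections in reverse order.

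Let $\varphi$ be the bounded density from Lemma 1. Then

$$
|\langle\varphi-1,P^{2t}f\rangle|\le\{\operatorname{Var}(P^{*t}\varphi)\operatorname{Var}(P^tf)\}^{1/2}\lessapprox t^{-\gamma},
$$

uniformly over $|f|\le1$. Since $\mathrm{TV}$ is nonincreasing, the proposition follows. ∎

### A.2 Proof of Theorem 1

*The tail of $\Theta$.* Let $(J,T)$ attain the minimum in (2.3), and put $r=r(J,T)$. Consider the pairs $(B,U)$ such that:

- $U$ is supported on the columns in $J$ and has rank $r$;
- $\beta_k\in\mathbb R^T$ for $k\in J$, and (2.2) holds;
- $\beta_k$ lies in the relative interior of $K_k(T)$ for $k\notin J$;
- $XB+U\ne0$.

By admissibility, these pairs form a nonempty smooth manifold. Its dimension is

$$d=q|T|-\sum_{k\notin J}c_k(T)+r(n+|J|-r).$$

Take a compact piece of it with nonempty relative interior, multiply it by $t$, and form its unit neighborhood. This set has volume at least $ct^d$. On it, $L\ge c$ and $|\Theta|\ge ct$. At most $r$ singular values of $U$ exceed one, so by (F2) the prior density is at least $ct^{-|T|(2a+q)-r(n+d_1)}$. Multiplying these bounds and rescaling $t$ gives $\pi(|\Theta|>t)\ge ct^{-\alpha}$.

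*The tail of $U$.* Choose a nonzero column $j$ of $X$. Consider the set on which $t\le|b_j|\le2t$, the other rows of $B$ have norm at most one, and $|XB+U|\le1$. It has volume at least $ct^q$. On it, $L\ge c$ and $|U|\ge ct$, and $U$ is within bounded distance of a rank-one matrix. The prior density is thus at least $ct^{-(2a+q)-(n+d_1)}$, and

$$\pi(|U|>t)\ge ct^{-(n+d_1+2a)}.\tag{A.6}$$

*The rates.* Lemma 2 with $\kappa=1/2$ now gives the lower bound. For the upper bound, (F4) gives $H\le C(1+\lambda_1+\max_j\nu_j)$. By (F1) and (F2), $\pi(H>t)\le Ct^{-\min(a,a_1)}$. Apply Proposition 1. ∎

**Remark 1.** Take $q=d_1=4$, $p=1$ and $X=(1,-1,0)^\top$. Let the three patterns be $(++++)$, $(++++)$ and $(++--)$. All cones $K_k(T)$ are trivial. Adding the first two rows in (2.2) shows that $r(J,T)=r(J)$. Hence $\alpha=3$, attained at $J=\{1,2\}$.

Now consider rank-one matrices $U$ whose first two rows are positive and whose third row is zero. They form a manifold of dimension $5$. The volume argument above gives $\pi(|\Theta|>t)\ge ct^{5-7}$, so $t^{-2}\lessapprox\mathrm{TV}(t)$ by Lemma 2. Thus (A1) cannot be omitted from Theorem 2.

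### A.3 Proof of Theorem 2

The lower bounds follow from Appendix A.2 and Lemma 2. For the upper bounds, define

$$
D_k=(1+\Sigma_{kk})^{1/2},\qquad R=\max\{|\Theta|,D_1,\dots,D_q\},\qquad\mu_i=1\wedge\min_k\frac{1+|\theta_{ik}|}{D_k}.
$$

Let $\varepsilon$ be the $N$th smallest of the margins $\mu_i$. Put $I=\{i:\mu_i<\varepsilon\}$, so that $|I|<N$. Let $\rho^2$ be the maximum of $1$ and the $(m_0+1)$st largest $\nu_j$, with $\rho=1$ if $p\le m_0$.

By (F1) and (F4), the event

$$\mathcal E=\{|w|\le\ell,\ L(\Theta)\ge e^{-\ell^2}\}$$

fails with negligible posterior probability. On $\mathcal E$,

$$
s_{ik}\theta_{ik}\ge-C\ell^2\quad(s_{ik}\ne0),\qquad|\theta_{ik}|\le C\ell^2\quad(s_{ik}=0).\tag{A.7}
$$

Steps 1 and 2 prove that

$$\pi(R\rho/\varepsilon>t)\lessapprox t^{-\alpha}.\tag{A.8}$$

Since $|\Theta|\le R\rho/\varepsilon$, this gives the upper tail bound. Together with $\pi(|\Theta|>t)\ge ct^{-\alpha}$, it also gives the statement on moments. Step 3 deduces the convergence rate.

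**Step 1: the prior probability of a cell.** By (F1), it suffices to bound the prior probability of $\mathcal E\cap\{R\rho/\varepsilon>t\}$.

Under the prior, the $\mu_i$ are independent given $(B,\zeta)$. For $\delta\le1/2$, the event $1+|\theta_{ik}|<\delta D_k$ requires $D_k>2$. It then has conditional probability at most $\delta$, by the bound on the Gaussian density. Therefore

$$\Pr(\varepsilon<\delta\mid B,\zeta)\le C\delta^N.\tag{A.9}$$

At a cost of $O(t^{-\alpha})$, we may thus assume that $\varepsilon\ge1/t$ and that all $\nu_j,\lambda_j\le t^C$. Round $1\vee\nu_j$, $1\vee\lambda_j$, $D_k$ and $\varepsilon$ down to powers of two, and mark the rounded values with bars. This defines $\lessapprox1$ cells.

Fix a cell. For each level $v\ge0$, put

$$
T_v=\{j:\bar\nu_j>e^{2v}\},\qquad r_v=\#\{j:\bar\lambda_j>e^{2v}\},\qquad J_v=\{k:\bar D_k>e^v\},
$$

$$
\chi(v)=2a|T_v|+\sum_{k\notin J_v}c_k(T_v)+r_v(d_1-|J_v|+r_v).
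$$

All three terms of $\chi$ are nonnegative. We claim that

$$
\Pr(\mathcal E\cap\text{cell})\lessapprox\bar\varepsilon^{\,N}\exp\Big(-\int_0^\infty\chi(v)\,dv\Big).\tag{A.10}
$$

*Scales.* By (F2), the restrictions on $\nu$ and $\lambda$ have probability at most

$$
C\prod_j\bar\nu_j^{-a}\prod_j\bar\lambda_j^{-a_j}=C\exp\Big(-\int_0^\infty\{2a|T_v|+r_v(d_1-q+r_v)\}\,dv\Big).
$$

*Eigenvectors.* Since $\Sigma_{kk}=\sum_j\lambda_jO_{kj}^2$, the cell forces $|O_{kj}|\le2\bar D_k\bar\lambda_j^{-1/2}$. These bounds are nondecreasing in $j$. Realize $O$ through the QR decomposition $Z=OS$ of a standard Gaussian matrix, where $S$ is upper triangular and independent of $O$.

If the bounds on $O$ hold and $|S|\le1$, then $|Z_{kj}|\le2q\bar D_k\bar\lambda_j^{-1/2}$ for all $k,j$. The entries of $Z$ are independent, and $\Pr(|S|\le1)>0$. The restrictions on $O$ therefore have probability at most

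$$
C\prod_{k,j}\min(1,\bar D_k\bar\lambda_j^{-1/2})=C\exp\Big(-\int_0^\infty r_v(q-|J_v|)\,dv\Big).
$$

*Coefficients.* On $\mathcal E$ we have $|u_{ik}|\le\ell D_k$, and $|b_j|\le C\ell e^v$ for $j\notin T_v$. Suppose that $k\notin J_v$. By (A.7), the restriction of $\beta_k$ to $T_v$ violates the constraints defining $K_k(T_v)$ by at most $C\ell^2e^v$. Hoffman's theorem [20] bounds the distance to a fixed nonempty polyhedron by a constant times the largest violation of its constraints. Hence

$$\operatorname{dist}(\beta_k,K_k(T_v))\le C\ell^2e^v\qquad(k\notin J_v).\tag{A.11}$$

Fix $k$. Let $E_v=\operatorname{span}K_k(T_v)$ if $k\notin J_v$, and let $E_v=\mathbb R^{T_v}$ otherwise. These subspaces decrease with $v$, and $\beta_k$ is within $C\ell^2e^v$ of each of them.

Take an orthonormal basis of $\mathbb R^{T_0}$ adapted to these subspaces. If a basis vector becomes orthogonal to $E_v$ at level $v$, the corresponding coordinate of $\beta_k$ is at most $C\ell^2e^v$ in absolute value. The restriction of $\beta_k$ to $T_0$ thus lies in a fixed box of volume $\lessapprox\exp\int\dim E_v\,dv$. Its prior density given $\nu$ is at most $\exp(-\int|T_v|\,dv)$. The columns of $B$ are conditionally independent, so the restrictions on $B$ have probability

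$$\lessapprox\exp\Big(-\int_0^\infty\sum_{k\notin J_v}c_k(T_v)\,dv\Big).$$

Multiplying the three bounds and (A.9) proves (A.10).

**Step 2: most levels cost at least $\alpha$.** Suppose that the cell contains a point of $\mathcal E\cap\{R\rho/\varepsilon>t\}$, and fix such a point. For a large constant $C_1$, call $v\ge0$ *regular* if $R>C_1\ell^2e^v$ and no $\bar D_k$ lies in $(e^v,\,C_1\ell^2e^v/\bar\varepsilon]$. The regular levels have total length at least

$$\log R-q\log(1/\bar\varepsilon)-C\log\ell.$$

Let $v$ be regular with $|T_v|\le m_0$. We show that $\chi(v)\ge\alpha$. Let $\Pi$ be the projection onto the top $r_v$ eigenvectors of $\Sigma$. On $\mathcal E$, the matrix

$$\tilde\Theta=X_{T_v}B_{T_v}+U\Pi$$

is within $C\ell e^v$ of $\Theta$. For $i\notin I$ and $k\in J_v$, we have $1+|\theta_{ik}|\ge\varepsilon D_k>C_1\ell^2e^v$. By (A.7), such an entry is one-sided and satisfies $s_{ik}\tilde\theta_{ik}>0$.

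For $i\in I$, replace row $i$ of $U\Pi$ by the combination of retained rows that (A1) supplies for $T_v$. Row $i$ of $\tilde\Theta$ becomes the same combination of its retained rows. It therefore has the correct strict signs on $J_v$, and the rank of $U\Pi$ has not increased. So $J_v$ consists of one-sided columns, and $r(J_v,T_v)\le r_v$.

The pair $(J_v,T_v)$ is admissible. This is clear if $J_v\ne\varnothing$. Otherwise all $D_k\le2e^v$, so $|\Theta|>C_1\ell^2e^v$ and $|U|\le C\ell e^v$. Then (A.11) rules out $XK_k(T_v)=\{0\}$ holding for every $k$.

The function $r\mapsto r(d_1-|J_v|+r)$ is increasing on the nonnegative integers, because $d_1>q-1$. We conclude that $\chi(v)\ge\alpha$.

At any level with $|T_v|>m_0$, we have $\chi(v)\ge2a(m_0+1)\ge2\alpha$. Such levels have total length at least $\log\rho-1$. Thus $\chi(v)\ge\alpha1\{v\text{ regular}\}+\alpha1\{|T_v|>m_0\}$, and

$$
\int_0^\infty\chi\ \ge\ \alpha\log(R\rho)-q\alpha\log(1/\bar\varepsilon)-C\log\ell\ \ge\ \alpha\log t-(q+1)\alpha\log(1/\bar\varepsilon)-C\log\ell.
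$$

Since $N\ge(q+1)\alpha$, the right side of (A.10) is $\lessapprox t^{-\alpha}$. Summing over the cells proves (A.8).

**Step 3: the time scale $H$.** Call $\zeta$ *good* if $\pi_\zeta(\mathcal E\cap\{R\rho/\varepsilon\le t\})\ge1/2$. By (A.8) and Markov's inequality, $\zeta$ fails to be good with probability $\lessapprox t^{-\alpha}$. We show that $H(\zeta)\lessapprox t$ for good $\zeta$. This gives $\pi(H>t)\lessapprox t^{-\alpha}$, and Proposition 1 then completes the proof.

Fix a good $\zeta$, and a point $w$ in $\mathcal E\cap\{R\rho/\varepsilon\le t\}$. From now on $R,\varepsilon,I$ refer to this point. By (A.2), $\sigma_{ik}\le Ct$ for all entries and $\sigma_{ik}\le C\ell^2$ for two-sided entries. By (F4), $E_{\pi_\zeta}u_{ik}^2\le CD_k^2$.

If column $k$ has a two-sided entry, then by (A1) it has one in a row outside $I$. By (A.7), $D_k\le C\ell^2/\varepsilon$, so $D_k^2\lessapprox R/\varepsilon\le t$. This bounds the two-sided terms of $H$.

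For one-sided entries, it suffices to prove that

$$\sigma_{ik}\ge c\,\varepsilon D_k/(\rho\ell^4),\tag{A.12}$$

since then $D_k^2/\sigma_{ik}\lessapprox R\rho/\varepsilon\le t$.

Apply (A1) to the set $T$ indexing the $\min(p,m_0)$ largest $\nu_j$. For $i\in I$, replace $u_i$ by $\sum_l\gamma_lu_l$. Only finitely many choices of $(T,I,i)$ exist, so we may fix the weights with $c\le\sum_l\gamma_l\le C$. The resulting point $w^*$ satisfies $|w^*|\le C\ell$. Its natural parameters satisfy $\theta_i^*=\sum_l\gamma_l\theta_l+O(\rho\ell)$ for $i\in I$. Using (A.7) and the margins outside $I$, we obtain for every $i$

$$
s_{ik}\theta^*_{ik}\ge c\varepsilon D_k-C\rho\ell^2\quad(s_{ik}\ne0),\qquad|\theta^*_{ik}|\le C\rho\ell^2\quad(s_{ik}=0).
$$

Consider translation by $w^*/(\rho\ell^4)$. It decreases each one-sided $s_{ik}\theta_{ik}$ by at most $C\ell^{-2}$, and it moves each two-sided $\theta_{ik}$ by at most $C\ell^{-2}$. On $\mathcal E$, it changes $|w|^2$ by $O(1)$. By (A.7), it therefore lowers the density of $\pi_\zeta$ at any point of $\mathcal E$ by at most a constant factor.

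The set $\mathcal E\cap\{|\theta_{ik}|\le2\sigma_{ik}\}$ has $\pi_\zeta$-mass at least $1/4$, so its translate has mass at least $c$. On the translate, $|\theta_{ik}|\ge|\theta_{ik}^*|/(\rho\ell^4)-2\sigma_{ik}$. Chebyshev's inequality now gives $|\theta^*_{ik}|\le C\rho\ell^4\sigma_{ik}$. Together with the lower bound on $s_{ik}\theta^*_{ik}$ and $\sigma_{ik}\ge1$, this proves (A.12). ∎

### A.4 Proof of Theorem 3

The lower bound follows from (A.6) and Lemma 2 with $\kappa=1$.

For the upper bound, note that $L$ is now integrable and that $\pi(|\Theta|>t/2)\le Ce^{-ct}$. On $\{|U|>t,\ |\Theta|\le t/2\}$ we have $|B|\ge ct$ and $p(U)\le Ct^{-(n+d_1)}$. Integrating first over $U$ gives

$$
\pi(|U|>t)\le Ct^{-(n+d_1)}\Pr\nolimits_{\rm prior}(|B|\ge ct)+Ce^{-ct}\le Ct^{-(n+d_1+2a)}.
$$

If $H(\zeta)>t$, then some $\theta_{ik}$ or $u_{ik}$ has conditional second moment at least $ct$. By (A.2), $\pi_\zeta(|\Theta|+|U|>c\sqrt t)\ge1/2$. Hence $\pi(H>t)\le Ct^{-(n+d_1+2a)/2}$, and Proposition 1 applies. ∎

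### A.5 Proofs of the corollaries

*Proof of Corollary 1.* Under (A2), we have $\alpha\le d_1$. Let $|T|\le\lceil d_1/a\rceil$, and delete fewer than $N$ observations. Each pattern class remains nonempty and still meets every open half-space of $\mathbb R^T$ bounded by a hyperplane through the origin. Its conic hull is therefore $\mathbb R^T$. So every vector, including zero, is a nontrivial nonnegative combination of the retained members of the class. This proves (A1).

For these sets $T$, we also have $K_k(T)=\{0\}$, so admissible pairs have $J\ne\varnothing$. Within each class, combine the rows of (2.2) with weights that annihilate the $x_{i,T}$. This shows that the row space of $(u_{ik})$ realizes every observed pattern on $J$, so $r(J,T)=r(J)$. Thus $T=\varnothing$ is optimal among these sets. Larger sets cost more than $2d_1$. This proves (4.1).

For the random design, consider the events $\{s_i=s,\ x_i^\top\beta>0\}$ with $\beta$ sparse as in (A2). They have at most $(pn)^C$ traces on $n\ge2$ observations, where $C$ depends only on $q,a,d_1$. By the Vapnik–Chervonenkis inequality, their empirical frequencies all exceed $c_0/2$, except with probability at most $8(pn)^Ce^{-nc_0^2/128}$. This tends to zero. ∎

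*Proof of Corollary 2.* Clearly $r(J)=|J|$ for $|J|\le2$. Let $k(i)$ be the class of observation $i$. The matrix with entries $\frac12-(k-k(i))^2$ has the observed signs and rank at most three.

On any three columns, the observed patterns are $(+--)$, $(-+-)$, $(--+)$ and $(---)$. With their negatives, these exhaust the eight orthants, so the sign rank is three. Thus $r(J)=\min(|J|,3)$. Take $T=\varnothing$ in (2.3), and use (4.1) for equality. ∎

*Proof of Corollary 3.* Suppose that the given matrix has $q_0$ columns. Repeat each column $q_0^2$ times, so that $q=q_0^3$. Include each row $q(q+1)$ times with covariate $1$, and equally often with covariate $-1$. Under the default prior, (A2) holds. By (4.1),

$$\alpha=\min_{J\neq\varnothing}r(J)\big(q-|J|+r(J)\big).$$

If $J$ omits every copy of some original column, its cost exceeds $q_0^2\ge r^2$. Otherwise $r(J)=r$, and the cost is at least $r^2$, with equality when $J$ contains all columns. Hence $\alpha=r^2$, and Theorem 2 applies. Deciding whether a $\pm1$ matrix has sign rank at most three is NP-hard [21]. ∎
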